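# The Worst-Case Accuracy of Similarity-Based Kernel Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel classifier behind discriminative similarity gives each training point one nonnegative weight and lets the point vote for its own class. With two classes and a Gaussian kernel, it can fit every labeling. We ask how much of a labeling it can fit when there are $c$ classes and the weights are chosen as well as possible. In the worst case, the answer is exactly a fraction $2/c$, which is what one gets by learning two classes and ignoring the others. This holds for every nonconstant continuous radial kernel that is positive definite in all dimensions, although each such kernel separates all finite labeled sets. For the Gaussian kernel on $\mathbb R^d$, the worst-case accuracy lies between $2/c$ and $2/c+4/d$. Even in the plane it is $O(c^{-1/3})$, on data that a multi-class SVM separates with inverse polynomial margin. Finally, every nonconstant continuous radial kernel on the plane fails to fit some labeling with three classes.

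## 1 Introduction

Similarity-based classifiers assign a point to the class to which it has the largest weighted similarity. The rule appears in weighted Parzen windows (Babich and Camps, 1996) and in the theory of good similarity functions (Balcan et al., 2008a). Yang et al. (2017) base a framework for clustering and semi-supervised learning on it. They attach such a classifier to every hypothetical labeling of the data and judge the labeling by a bound on the classifier's error. Yang and Li (2022) develop this approach further. Both papers bound the gap between training error and test error, and neither examines how small the training error can be.

For two classes there is no difficulty. The rule then has the form of the dual solution of a Support Vector Machine (SVM), so a strictly positive definite kernel fits every labeling. Quantitatively, a kernel with a large margin is a good similarity function (Srebro, 2007; Balcan et al., 2008a). With $c$ classes, the SVM of Crammer and Singer (2001) uses $c$ coefficients per point, while the similarity-based classifier still uses one. *We show that, in the worst case, one nonnegative weight per point is enough for two classes and no more.*

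Our results are related to comparisons of multi-class methods. Daniely et al. (2012) compare the approximation errors of reductions to binary linear classifiers. Doğan et al. (2016) analyze the consistency of multi-class SVMs through their loss functions, and Jenssen et al. (2012) propose a multi-class SVM with one dual variable per point. The obstruction found here concerns kernels that can interpolate any data, and it applies to all weights at once. No loss function or training algorithm removes it. We know of no earlier bound of this kind.

Section 2 states the problem and the elementary lower bounds. Section 3 proves that these are tight for the Gaussian kernel, and Section 4 treats the plane. Section 5 covers other similarity functions, Section 6 gives applications, and Section 7 concludes. The proofs are in the appendix.

## 2 Fitting a Hypothetical Labeling

### 2.1 The Kernel Classifier

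A *labeled set* $\mathcal S=\{(x_i,y_i)\}_{i=1}^n$ consists of distinct points with labels in $[c]=\{1,\dots,c\}$, where $c\ge2$ and every label occurs. It is a *$(c,T)$-set* if each class has $T$ points. Given a symmetric similarity $K$, the classifier of Yang et al. (2017) maximizes over $y$ the score

$$h(x,y)=\sum_{i:\,y_i=y}\alpha_iK(x,x_i),\qquad \alpha\in\Lambda=\{\alpha\ge0:\mathbf 1^\top\alpha=1\}.\tag{1}$$

**Definition 1.** The point $x_i$ is *correct* if $h(x_i,y_i)\ge h(x_i,y)$ for all $y$. Let $N(\mathcal S)$ be the largest number of correct points over all $\alpha\in\Lambda$. The *accuracy* of $\mathcal S$ is $N(\mathcal S)/n$.

Ties count in the classifier's favor, which only strengthens our upper bounds. The normalization of $\alpha\neq0$ is irrelevant. Also, $N(\mathcal S)$ is unchanged when $K(x,x')$ is multiplied by $w(x)w(x')$ for a positive function $w$. One factor is absorbed by the weights, and the other is common to all scores. Hence the Gaussian kernel $\exp(-\|x-x'\|^2/2\tau^2)$ may be replaced by $\exp(\langle x,x'\rangle/\tau^2)$.

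Throughout, the kernel is fixed before the data are chosen. This order matters: on fixed data, a Gaussian kernel with small enough bandwidth memorizes any labels.

### 2.2 What Can Always Be Fitted

The following facts are standard.

**Lemma 1.** *Let $K$ be strictly positive definite with positive values. All points of any two classes can be made correct simultaneously, and so can one point from every class. No ties are needed. Hence*

$$N(\mathcal S)\ge\max\{2n/c,\ c\}.\tag{2}$$

**Remark 1.** Three classes already behave differently. Take the Gaussian kernel with $\tau=1$ and the points $-\frac12,-\frac16,\frac16,\frac12$, labeled $3,1,2,3$. Suppose some weights make all four correct for the equivalent kernel $e^{xx'}$. Averaging with their mirror image gives a solution with $h(x,3)=A\cosh(x/2)$ and $h(x,2)=Be^{x/6}$. Correctness at $\frac16$ and $\frac12$ forces $A,B>0$ and $\cosh\frac14\ge e^{1/18}\cosh\frac1{12}$. This is false, because $\cosh\frac14\le e^{1/32}$.

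## 3 Worst-Case Accuracy of the Gaussian Kernel Classifier

To show that (2) is tight, we place one point of every class near each of $T$ sites. Making an additional class correct at a site will force a near equality between a number attached to the site and two numbers attached to the class. The next lemma limits how many such relations can hold together. Put

$$\nu(z,t)=2^{(z-1)T+t},\qquad (z,t)\in[c]\times[T].$$

**Lemma 2.** *Let $C\ge1$, $L>(C(T+c))^{2c}$ and $E\subseteq[c]\times[T]$. Suppose that real numbers $m_t,\theta_z,\beta_z$ satisfy $\beta_z>0$ and*

$$\frac1C\le\frac{m_t-\theta_z}{\beta_zL^{\nu(z,t)}}\le C$$

*for every $(z,t)\in E$. Then $|E|\le T+2c-2$.*

**Theorem 1 (Accuracy of the Gaussian Kernel Classifier).** *Let $K$ be a Gaussian kernel of any bandwidth. For all $c,T\ge2$ there is a $(c,T)$-set in $\mathbb R^{2T-2}$ with*

$$N(\mathcal S)\le 2T+2c-2.$$

*Consequently, for $d\ge2$, the infimum of the accuracy over labeled sets in $\mathbb R^d$ with $c$ classes lies in the interval*

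$$\left[\frac2c,\ \frac2c+\frac4d\right].$$

**Remark 2.** By (2), every $(c,T)$-set has $N(\mathcal S)\ge\max\{2T,c\}$. So the count in Theorem 1 is optimal within a factor of three for all $c$ and $T$, and asymptotically optimal as $T/c\to\infty$. With $c=T$, at most $4\sqrt n$ of the $n$ points can be correct, whereas (2) always guarantees $\sqrt{2n}$.

## 4 An Incidence Geometry Perspective

The sets in Theorem 1 have high dimension, and their classes are extremely close together. We now show that the accuracy tends to zero even in the plane, and with inverse polynomial margin.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. As in Crammer and Singer (2001), a labeled set has *margin at least $\gamma$* if there are $f_1,\dots,f_c\in\mathcal H$ such that $\sum_y\|f_y\|^2\le1$ and $f_{y_i}(x_i)-f_y(x_i)\ge\gamma$ for all $i$ and $y\ne y_i$.

**Theorem 2 (Accuracy in the Plane).** *Let $K$ be a Gaussian kernel of any bandwidth. For $T\ge2$ and $c\ge T^3$ there is a $(c,T)$-set in $\mathbb R^2$ that has margin at least $c^{-11}$ and satisfies*

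$$N(\mathcal S)\le\tfrac72\,c.$$

*For $c=T^3$, its accuracy is at most $\frac72c^{-1/3}$.*

Since $N(\mathcal S)\ge c$ always holds, in the range $c\ge T^3$ the plane is as hard as any dimension, up to a constant factor.

The proof uses two known ingredients. A wide Gaussian kernel behaves like a linear one (see Keerthi and Lin, 2003), and the grid of Elekes (2002) has many lines passing through few points. We put each class on one of these lines. A class with many correct points must occupy a long piece of its line. Two classes can occupy the same crossing only if both of their weighted means are close to it.

## 5 Extension to General Similarity Functions

By Schoenberg (1938), a continuous kernel $\varphi(\|x-x'\|^2)$ is positive semi-definite in every dimension exactly when

$$\varphi(r)=\int_{[0,\infty)} e^{-rs}\,d\pi(s)$$

for a finite positive measure $\pi$. If $\varphi$ is nonconstant, then $\varphi>0$, $\varphi'<0$ on $(0,\infty)$, and the kernel is strictly positive definite. Examples include the Laplace, Matérn and inverse multiquadric kernels.

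**Theorem 3 (Accuracy for Radial Kernels).** *Fix a nonconstant kernel of this form and $c\ge2$. The infimum of the accuracy, over all dimensions and all labeled sets with $c$ classes, is exactly $2/c$. It is approached by sets with classes of equal size.*

*The same is true if the classifier may add arbitrary offsets $b_y$ to its scores, with ties going to the smallest label.*

The next result shows how little is needed to rule out a perfect fit. Part (a) does not assume positive definiteness, and part (b) does not assume smoothness.

**Theorem 4 (Three Classes).**

*(a) Let $I$ be an open interval. Let $K$ be a symmetric $C^1$ function on $I\times I$ with $K(x,x)>0$, not of the form $w(x)w(x')$. Then some set of four points with three classes has $N(\mathcal S)<4$.*

*(b) Let $K$ be a nonconstant, continuous, positive semi-definite radial kernel on $\mathbb R^2$. Then some labeled set with three classes has $N(\mathcal S)<n$.*

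**Remark 3.** Neither smoothness in (a) nor the second dimension in (b) can be dropped, because $e^{-|x-x'|}$ on the line fits every labeling. To see this, use the equilibrium weights of potential theory. For each class separately, minimize $\frac12\alpha^\top\mathbf K\alpha-\mathbf 1^\top\alpha$ over $\alpha\ge0$, where $\mathbf K$ is the Gram matrix of the class. The resulting score is at least $1$ on the class and equals $1$ on the support of $\alpha$. It is strictly convex between consecutive support points and decays beyond the extreme ones. It is therefore less than $1$ at the points of all other classes.

## 6 Applications

### 6.1 Application to Hypothetical Labelings

The empirical term in the error bound of Yang et al. (2017, Theorem 1) charges $1$ for each point that is not correct. It is therefore at least $1-N(\mathcal S)/n$ for all weights. The true risk can be just as large, however much data is available.

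**Corollary 1.** *Let $K$ be continuous and let $\mathcal S$ be a labeled set in $\mathbb R^d$. Draw $i$ uniformly, draw $X$ uniformly from the ball of radius $r$ about $x_i$, and set $Y=y_i$. For small enough $r>0$, the Bayes risk is zero, but every classifier (1), built on any sample from this distribution, has risk at least $1-N(\mathcal S)/n$.*

### 6.2 Application to Good Similarity Functions

The $c$-class form of the definition of Balcan et al. (2008a) calls $K$ *$(\epsilon,\gamma)$-good* if there is a function $w$ with values in $[0,1]$ such that, for all but an $\epsilon$ fraction of examples $(x,y)$,

$$\mathbb E[w(X')K(x,X')\mid Y'=y]\ \ge\ \mathbb E[w(X')K(x,X')\mid Y'=z]+\gamma\quad\text{for all }z\ne y.$$

Balcan et al. (2008b) use attraction conditions of this type for clustering. For the uniform distribution on a labeled set, these expectations are scores of the form (1). So Theorem 2, with $c=T^3$, gives a kernel with margin at least $c^{-11}$ that is not $(\epsilon,\gamma)$-good for any $\gamma>0$ and any $\epsilon<1-\frac72c^{-1/3}$. The binary theorem that good kernels are good similarity functions thus has no analogue for this definition.

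### 6.3 Application to Multi-Class SVMs

Consider a machine that minimizes

$$\sum_y\|f_y\|^2+\sum_i\ell\big(f_{y_i}(x_i)+b_{y_i}\big),$$

with or without the constraint $\sum_yf_y=0$, where $\ell:\mathbb R\to\mathbb R$ is convex and nonincreasing. It has one dual variable per point. Stationarity gives $f_y=\sum_{i:y_i=y}\alpha_iK(\cdot,x_i)-g$, with $\alpha\ge0$ and $g$ independent of $y$. Its decision rule is therefore either constant or of the form (1) with offsets. For the kernels of Theorem 3, no such machine can guarantee training accuracy above $2/c$.

## 7 Conclusions

For the standard radial kernels, the similarity-based classifier has worst-case accuracy exactly $2/c$. For the Gaussian kernel, the worst-case number of correct points on a $(c,T)$-set is $\Theta(T+c)$, and two dimensions suffice to attain this order when $c\ge T^3$. We have not determined the worst-case Gaussian accuracy in a fixed dimension as $c\to\infty$. In the plane it lies between $2/c$ and $O(c^{-1/3})$, and on the line we do not know whether it tends to zero.

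## 8 Appendix

### 8.1 Proof of Lemma 1

Give the points of the two chosen classes signs $\sigma_i=\pm1$ according to their class, and let $A_{ij}=\sigma_i\sigma_jK(x_i,x_j)$. Let $\alpha$ minimize $\alpha^\top A\alpha$ over the simplex on these points. Optimality gives $(A\alpha)_i\ge\alpha^\top A\alpha>0$ for every $i$. So at each of these points, its own class scores more than the other chosen class, whose score is nonnegative. All remaining classes score zero.

For the second claim, choose one point in each class and give it weight proportional to $K(x_i,x_i)^{-1/2}$. The strict Cauchy–Schwarz inequality makes every chosen point correct. Finally, the two largest classes contain at least $2n/c$ points. ∎

### 8.2 Proof of Lemma 2

Sort the $T+c$ numbers $m_t,\theta_z$, and let $g_1,\dots,g_{T+c-1}\ge0$ be the consecutive gaps. For $(z,t)\in E$, the positive number $m_t-\theta_z$ is a sum of gaps. Let $j(z,t)$ index the largest of them. Then $g_{j(z,t)}\le m_t-\theta_z\le(T+c)g_{j(z,t)}$, so

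$$\big|\log g_{j(z,t)}-\log\beta_z-\nu(z,t)\log L\big|\le\log\big(C(T+c)\big).\tag{3}$$

Form a bipartite multigraph on the gaps and the classes, with one edge joining $j(z,t)$ to $z$ for each $(z,t)\in E$. Suppose it has a cycle, possibly of length two. The cycle has at most $2c$ edges. Add the expressions inside (3) around it with alternating signs. The terms $\log g_j$ and $\log\beta_z$ cancel, leaving

$$\Big|\sum\pm\nu(z,t)\Big|\log L\le2c\log\big(C(T+c)\big)<\log L.$$

A signed sum of distinct powers of two is a nonzero integer, so this is impossible. The graph is thus a forest on $T+2c-1$ vertices, and $|E|\le T+2c-2$. ∎

### 8.3 Proof of Theorem 1

By scaling and Section 2.1, we may use the kernel $e^{\langle x,x'\rangle}$.

**Construction.** Let $v_1,\dots,v_T\in\mathbb R^{T-1}$ be the unit vertices of a centered regular simplex. Their Gram matrix has $G_{tt}=1$ and $G_{ts}=-\rho$ for $s\neq t$, where $\rho=1/(T-1)$. Put $C=144T$ and choose $L$ as in Lemma 2. In particular, $L\ge2^{13}/\rho$. Define

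$$\varepsilon=\frac{L^{-2^{cT}}}{1024\,C},\qquad q_{z,t}=\varepsilon L^{-\nu(z,t)},\qquad x_{z,t}=(v_t,\ q_{z,t}v_t),$$

and give $x_{z,t}$ the label $z$.

Fix weights $\alpha_{y,s}\ge0$, not all zero. Write

$$M_y=\sum_s\alpha_{y,s},\qquad\lambda_y=\sum_sq_{y,s}\alpha_{y,s},$$

and normalize so that $\max_yM_y=1$. The score of class $y$ at $x_{z,t}$ is $H_{y,t}(q_{z,t})$, where

$$H_{y,t}(q)=\sum_s\alpha_{y,s}\exp\big((1+q\,q_{y,s})G_{ts}\big),\qquad0\le q\le1.$$

Every exponential here lies in $[1/8,8]$. Differentiating gives

$$|H'_{y,t}(q)|\le8\lambda_y\le8\varepsilon,\qquad H'_{y,t}(q)\le9q_{y,t}\alpha_{y,t}-\frac\rho8\lambda_y.\tag{4}$$

If $x_{z,t}$ is correct, comparison with a class of mass $1$ gives $M_z\ge1/64$, and hence

$$\lambda_z\ge\tfrac1{64}\min_sq_{z,s}.\tag{5}$$

Let $E$ consist of the pairs $(z,t)$ such that $x_{z,t}$ is correct and $x_{y,t}$ is also correct for some $y>z$. There are at most $T+|E|$ correct points. We check the hypothesis of Lemma 2. Fix $(z,t)\in E$ and such a $y$.

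**The weight $\alpha_{z,t}$ is determined up to a bounded factor.** The function $H_{z,t}-H_{y,t}$ is nonpositive at $q_{y,t}$ and nonnegative at $q_{z,t}>q_{y,t}$. Its derivative is therefore nonnegative somewhere, and (4) gives

$$9q_{z,t}\alpha_{z,t}\ge\frac\rho8\lambda_z-8\lambda_y.$$

Since $y>z$, inequality (5) gives

$$\lambda_y\le\max_sq_{y,s}\le L^{-1}\min_sq_{z,s}\le64\lambda_z/L.$$

Thus $8\lambda_y\le\rho\lambda_z/16$, and

$$\lambda_z/C\le q_{z,t}\alpha_{z,t}\le\lambda_z.\tag{6}$$

By (5) and (6), we also have $\alpha_{z,t}\ge L^{-2^{cT}}/(64C)=16\varepsilon$.

**Class $z$ nearly attains the largest score at the site.** Let $m_t=\max_{y'}H_{y',t}(0)$. Correctness of $x_{z,t}$ and the first bound in (4) imply

$$0\le m_t-H_{z,t}(0)\le16\varepsilon\le\alpha_{z,t}.$$

Now $H_{z,t}(0)=\theta_z+(e-e^{-\rho})\alpha_{z,t}$, where $\theta_z=e^{-\rho}M_z$ and $1\le e-e^{-\rho}\le3$. Therefore

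$$\alpha_{z,t}\le m_t-\theta_z\le4\alpha_{z,t}.\tag{7}$$

**Counting.** Put $\beta_z=\lambda_z/\varepsilon$, so that $\beta_zL^{\nu(z,t)}=\lambda_z/q_{z,t}$. By (5)–(7), Lemma 2 applies. Hence at most $T+(T+2c-2)$ points are correct.

For the last assertion, take $T=\lfloor d/2\rfloor+1$. Then $2T-2\le d$, and the accuracy is at most $2/c+2/T\le2/c+4/d$. The lower bound is Lemma 1. ∎

### 8.4 Proof of Theorem 2

Scaling the data and the bandwidth together changes neither $N(\mathcal S)$ nor the margin. We may therefore take $\tau=2c^3$.

**Construction.** For $y\in[c]$, write $y-1=b_yT+a_y$ with integers $0\le a_y<T$ and $b_y\ge0$. Let $\ell_y(t)=a_yt+b_y$. Class $y$ consists of the points

$$(t,\ell_y(t)),\qquad t=i+\tfrac1T,\quad i=0,\dots,T-1.$$

At these abscissae, distinct lines differ by at least $1/T$. Indeed, the difference is a nonzero integer if the slopes agree, and a nonintegral multiple of $1/T$ otherwise. In particular, the points are distinct. All coordinates lie in $[0,c]$, so all inner products lie in $[0,2c^2]$. We will also use $c\ge8$ and $T^2\le c/2$.

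**The logarithms of the scores are almost affine.** Use the kernel $e^{\langle x,x'\rangle/\tau^2}$ and fix the weights. Classes of total weight zero have no correct points, so we ignore them. For any other class, let $M_y$ be its total weight and $\mu_y$ its weighted mean. The point $\mu_y$ lies on the line of class $y$. Put

$$A_y(x)=\tau^2\log M_y+\langle x,\mu_y\rangle.$$

For a random variable $Z$ in an interval of length $l$, Jensen's inequality and Hoeffding's lemma give $0\le\log\mathbb Ee^Z-\mathbb EZ\le l^2/8$. Hence, at every data point,

$$0\le\tau^2\log h(x,y)-A_y(x)\le\eta,\qquad \eta=\frac{c^4}{2\tau^2}.$$

A correct point $x$ of class $z$ therefore satisfies

$$A_z(x)-A_y(x)\ge-\eta\quad\text{for all }y.\tag{8}$$

**A shared crossing determines the mean.** Say that class $z$ *covers* the grid point $(j,\ell_z(j))$, where $j\in[T-1]$, if it has correct points with abscissae on both sides of $j$. These abscissae are at distance at least $1/T$ from $j$.

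Suppose that distinct classes $z$ and $y$ cover the same grid point $P$. Then $a_z\ne a_y$. Put $u_z=(1,a_z)$, $u_y=(1,a_y)$, $w=\mu_z-\mu_y$ and $D=A_z(P)-A_y(P)$. Applying (8) on the appropriate side of $P$ along each line gives

$$D-\frac{|\langle w,u_z\rangle|}T\ge-\eta,\qquad-D-\frac{|\langle w,u_y\rangle|}T\ge-\eta.$$

Thus $|\langle w,u_z\rangle|+|\langle w,u_y\rangle|\le2\eta T$.

Write $\mu_z=P+\sigma_zu_z$ and $\mu_y=P+\sigma_yu_y$, where $|\sigma_z|,|\sigma_y|\le T$. Then

$$\|w\|^2=\sigma_z\langle w,u_z\rangle-\sigma_y\langle w,u_y\rangle\le2\eta T^2.$$

Since $\det(w,u_y)=\sigma_z(a_y-a_z)$ and $\|u_y\|\le T$, we obtain

$$|\sigma_z|\le\|w\|\,\|u_y\|\le\sqrt{2\eta}\,T^2=\frac{c^2T^2}{\tau}\le\frac14.$$

So the abscissa of $P$ is the integer nearest to that of $\mu_z$. Each class therefore covers at most one grid point that another class also covers.

**Counting.** At abscissa $j$, the lines take at most $Tj+c/T$ distinct values. The total number of grid points is thus at most $T^3/2+c\le3c/2$. Hence there are at most $3c/2+c$ pairs consisting of a class and a grid point that it covers. A class with $k$ correct points covers at least $k-1$ grid points. Summing over the classes shows that at most $7c/2$ points are correct.

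**Margin.** We return to the Gaussian kernel. The functions

$$\frac{x^k}{\tau^{|k|}\sqrt{k!}}\,e^{-\|x\|^2/2\tau^2},\qquad k\in\mathbb N_0^2,$$

form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). For $x=(t,s)$, define

$$f_y(x)=-\big(s-\ell_y(t)\big)^2e^{-\|x\|^2/2\tau^2}.$$

Expanding the square gives $\|f_y\|\le\sqrt2\,\tau^2(1+a_y+b_y)^2\le4\sqrt2\,c^8$. At a point of class $z$, we have $f_z=0$ and $f_y\le-1/(2T^2)\le-1/c$ for $y\ne z$. After normalization, the margin is at least $(4\sqrt2\,c^{9.5})^{-1}\ge c^{-11}$. ∎

### 8.5 Proof of Theorem 3

The lower bound is Lemma 1. A kernel with a cusp gives each point a large vote for itself. To prove the upper bound, we dilute this vote by replacing each point with a cloud.

**Construction.** On unit vectors, $K(x,x')=\psi(\langle x,x'\rangle)$, where $\psi(s)=\varphi(2-2s)$. Choose $\kappa\ge1$ with $1/\kappa\le\psi'\le\kappa$ on $[-\frac14,\frac34]$, and put $B=\psi(\frac12)-\psi(0)>0$.

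Fix $T\ge2$, and let $G$ and $\rho$ be as in Section 8.3. Put $C=3\kappa^2T$ and choose $L$ as in Lemma 2. Choose $0<\varepsilon\le\frac12$ with $3\kappa\varepsilon^2\le B$, and set $q_{z,t}=\varepsilon L^{-\nu(z,t)}$.

Let $J$ be a positive integer. Take orthonormal vectors $e_t$ and $e_{z,t,j}$, where $j\in[J]$. For each class $z$, take a copy $v_{z,1},\dots,v_{z,T}$ of the simplex, orthogonal to those vectors and to the other copies. Class $z$ consists of the unit vectors

$$x_{z,t,j}=\tfrac1{\sqrt2}\,e_t+q_{z,t}v_{z,t}+\sqrt{\tfrac12-q_{z,t}^2}\;e_{z,t,j}.$$

The $J$ points with a given $(z,t)$ form a *cloud*. Distinct points have inner product

$$\langle x_{z,t,j},x_{y,s,k}\rangle=\tfrac12\mathbf 1_{s=t}+\mathbf 1_{y=z}\,q_{z,t}q_{z,s}G_{ts}.$$

**Scores.** Fix weights $\alpha_{y,s,k}$ and offsets $b_y$, taking $b_y=0$ for the first assertion. Put

$$\alpha_{y,s}=\sum_k\alpha_{y,s,k},\qquad M_y=\sum_s\alpha_{y,s},\qquad\lambda_y=\sum_sq_{y,s}\alpha_{y,s},$$

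$$\theta_y=b_y+\psi(0)M_y,\qquad g_{y,t}=\theta_y+B\alpha_{y,t}.$$

At $x_{z,t,j}$, each class $y\ne z$ scores exactly $g_{y,t}$. Class $z$ scores $g_{z,t}+\Delta$. Writing $q=q_{z,t}$, the mean value theorem gives

$$\Delta\le\kappa q^2\alpha_{z,t}-\frac\rho\kappa\,q\,(\lambda_z-q\alpha_{z,t})+\psi(1)\alpha_{z,t,j}.$$

Call the point *heavy* if $\psi(1)\alpha_{z,t,j}>q^2\alpha_{z,t}$. Each cloud has at most $\psi(1)/q_{\min}^2$ heavy points, where $q_{\min}=\min_{z,t}q_{z,t}$ does not depend on $J$. For a point that is not heavy,

$$\Delta\le q\Big(3\kappa q\,\alpha_{z,t}-\frac\rho\kappa\lambda_z\Big).\tag{9}$$

**Counting.** Let $m_t=\max_yg_{y,t}$, and choose a maximizing class as the *leader* of site $t$. We can arrange that a class with $M_z=0$ is correct only at sites that it leads. Without offsets, such a class is never correct. With offsets, all such classes have constant scores, so at most one of them is ever predicted. Wherever that class is correct it attains $m_t$, and we choose it as the leader.

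Let $E$ consist of the pairs $(z,t)$ such that $z$ does not lead site $t$ and the cloud $(z,t)$ contains a correct point that is not heavy. For these pairs, $\lambda_z>0$ and $0\le m_t-g_{z,t}\le\Delta$. By (9),

$$\lambda_z/C\le q_{z,t}\alpha_{z,t}\le\lambda_z,\qquad B\alpha_{z,t}\le m_t-\theta_z\le2B\alpha_{z,t}.$$

Lemma 2, with $\beta_z=B\lambda_z/\varepsilon$, gives $|E|\le T+2c-2$.

Every correct point is heavy, lies in the cloud of a leader, or lies in a cloud indexed by $E$. The accuracy is therefore at most

$$\frac2c+\frac2T+\frac{\psi(1)}{q_{\min}^2J}.$$

Choose $T$ large, and then $J$ large. ∎

### 8.6 Proof of Theorem 4

**(a)** By Section 2.1, we may normalize so that $K(x,x)=1$. Then $K$ is nonconstant, and symmetry gives $\partial_1K(x,x)=0$.

We first find $a,b$ such that $\partial_1K(a,b)$ and $\partial_1K(b,a)=\partial_2K(a,b)$ are both nonzero. Since $K$ is nonconstant with constant diagonal, $\partial_1K(a_0,b_0)\ne0$ for some $a_0,b_0$. If no suitable pair exists, then $\partial_2K=0$ on the open set $\{\partial_1K\ne0\}$. On that set, $K$ and hence $\partial_1K$ are locally independent of the second variable. So

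$$\{b:\partial_1K(a_0,b)=\partial_1K(a_0,b_0)\}$$

is nonempty, open and closed in $I$. It must then contain $a_0$, contradicting $\partial_1K(a_0,a_0)=0$.

Take a suitable pair, for which necessarily $a\neq b$. For small $\varepsilon>0$, put

$$a'=a-\varepsilon\operatorname{sgn}\partial_1K(a,b),\qquad b'=b-\varepsilon\operatorname{sgn}\partial_1K(b,a).$$

Label $a,b,a',b'$ by $1,2,3,3$. Suppose all four points can be made correct along a sequence $\varepsilon\to0$. Pass to a subsequence on which the weights converge to $(\alpha_a,\alpha_b,\alpha_{a'},\alpha_{b'})\in\Lambda$.

The function $h(\cdot,3)-h(\cdot,1)$ is nonpositive at $a$ and nonnegative at $a'$. Apply the mean value theorem and let $\varepsilon\to0$. Since $\partial_1K(a,a)=0$, this gives $\alpha_{b'}|\partial_1K(a,b)|\le0$, so $\alpha_{b'}=0$. The same argument at $b$ gives $\alpha_{a'}=0$. Correctness of $a'$ and $b'$ then gives $\alpha_a=\alpha_b=0$ in the limit, a contradiction.

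**(b)** Identify $\mathbb R^2$ with $\mathbb C$. By Bochner's theorem, $K(x,x')=\int e^{i\langle\omega,x-x'\rangle}d\Sigma(\omega)$ for a finite positive measure $\Sigma$. Averaging over circles gives

$$k(r,s):=\frac1{2\pi}\int_0^{2\pi}K(r,se^{i\theta})\,d\theta=\int J_0(r|\omega|)\,J_0(s|\omega|)\,d\Sigma(\omega),$$

where $J_0$ is the Bessel function. Both $|J_0(u)|$ and $|J_0'(u)|$ are at most a constant times $u^{-1/2}$. The first partial derivatives of the integrand are thus bounded by a constant times $(rs)^{-1/2}$, uniformly in $\omega$. By dominated convergence, $k$ is $C^1$ on $(0,\infty)^2$. Since $k(0,0)>0$, we also have $k(r,r)>0$ on some interval $I=(0,r_0)$.

Suppose first that $k(r,s)=w(r)w(s)$ on $I\times I$. Letting $s\to0$ gives $k(r,0)^2=k(r,r)k(0,0)$. By the equality case of Cauchy–Schwarz, $J_0(r|\omega|)$ is constant on the support of $\Sigma$ for each $r\in I$. Since $J_0(u)=1-u^2/4+O(u^4)$, it follows that $|\omega|$ is constant on that support. Hence $K$ is smooth. Its restriction to a line is nonconstant with constant diagonal, so it is not a product, and part (a) applies.

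Otherwise, part (a) gives four labeled radii in $I$ that cannot all be made correct for $k$. Replace each radius $r$ by the polygon $\{re^{2\pi ij/M}:j\in[M]\}$, with the same label. Suppose some weights make all $4M$ points correct for $K$. Averaging over the $M$ rotations gives such weights that are constant on each polygon. They make the four radii correct for

$$k_M(r,s)=\frac1M\sum_{j=1}^MK(r,se^{2\pi ij/M}).$$

Now $k_M\to k$ pointwise. If this were possible for arbitrarily large $M$, compactness of the simplex would give weights making the four radii correct for $k$. So the polygons give the required labeled set for all large $M$. ∎

### 8.7 Proof of Corollary 1

For small $r$, the balls are disjoint, so the Bayes risk is zero. Suppose the risk bound fails along a sequence $r\to0$. For each such $r$, some classifier is correct at a point in each of $N(\mathcal S)+1$ balls. Pass to a subsequence on which the indices of these balls are fixed and the total training weight in the $i$th ball converges to $\alpha_i$, for every $i$. Then $\alpha\in\Lambda$. By continuity of $K$, these weights make $N(\mathcal S)+1$ points of $\mathcal S$ correct, contradicting Definition 1. ∎
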